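# Explicit optimal uncertainty bounds for kernel regression under bounded noise: Exponentially many pieces in the worst case, at most linearly many on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tightest deterministic bound for kernel regression under bounded noise is a Gaussian process bound whose optimal noise parameters vary with the test input. For point-wise bounded noise it is piecewise given in closed form, so it could be tabulated like an explicit predictive controller. This paper asks how many pieces the table needs. For the squared-exponential kernel on the real line and $N$ measurements, the worst case is $2^{\Theta(N)}$, even for equispaced inputs. If the noise has a bounded density, the expected number of pieces on a fixed interval is $O(N)$, and with high probability each involves $O(\log N)$ measurements. The linear bound rests on a sharp, data-independent limit on how fast the worst-case function moves with the test input. For Matérn kernels, the worst case is at most quadratic at smoothness $1/2$ and exponential at every higher smoothness.

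## I. Introduction

Safe learning-based control requires error bounds that are tight and cheap to evaluate at many test inputs. Under bounded noise, explicit bounds such as [1], [2] are generally conservative, while the optimal bound [3] needs a convex program for each test input. Lahr et al. [4], [5] express the optimal bound as a Gaussian process (GP) bound minimized over noise parameters $\sigma$. In [5, Fig. 1], they plot the minimizer $\sigma^\star(x)$ against a scalar test input $x$, for the squared-exponential kernel and two measurements.

As $x$ moves, each $\sigma_j^\star(x)$ can switch between finite and infinite values, so that measurement $j$ enters or leaves the bound. Between switches, the bound has a closed form. How many switches can $N$ measurements produce? The answer decides whether the exact bound can be stored in a table, as in explicit model predictive control [6]. We know of no earlier study of this question.

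We determine the worst case up to the base of the exponential, and show that randomness in the noise reduces it to at most linear size (Section III). We then compare these results with known bounds on parametric solution paths (Section IV). The theorems are proved in the Appendix.

*Notation.* We write $\mathbb I_1^N\doteq\{1,\dots,N\}$ and $k_x\doteq k(\cdot,x)$. The norm of the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ is $\|\cdot\|$, and a dot denotes differentiation in $x$. For $S\subseteq\mathbb I_1^N$, let $\Pi_S$ be the orthogonal projection onto the functions vanishing at all $x_j$, $j\in S$. Then
$$\Pi_Sk_x=k_x-\sum_{j\in S}L_{S,j}(x)\,k_{x_j},$$
where $L_{S,j}$ are the cardinal functions of kernel interpolation on $S$. The noise-free posterior covariance is $k_S(x,x')\doteq\langle\Pi_Sk_x,\Pi_Sk_{x'}\rangle$, and $u_S(x)\doteq\Pi_Sk_x/\|\Pi_Sk_x\|$.

## II. Problem setting

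We are given measurements $y_j=f^{\mathrm{tr}}(x_j)+w_j$, $j\in\mathbb I_1^N$, of a function $f^{\mathrm{tr}}:\mathbb R\to\mathbb R$ at distinct inputs $\mathbb X\doteq\{x_1,\dots,x_N\}$.

**Assumption 1.** The noise satisfies $|w_j|<\Gamma_{w,j}$ for known constants $\Gamma_{w,j}$.

**Assumption 2.** The kernel $k$ is continuous and strictly positive definite, and $\|f^{\mathrm{tr}}\|<\Gamma_f$ for a known constant $\Gamma_f$.

The optimal upper bound is
$$\overline f(x)\doteq\max\big\{f(x):\ \|f\|\le\Gamma_f,\ \ |f(x_j)-y_j|\le\Gamma_{w,j}\ \ \forall j\in\mathbb I_1^N\big\}.\tag{1}$$
The lower bound is analogous. For $x\notin\mathbb X$, the maximizer is unique (Lemma 1, Appendix A) and has the form
$$f_x=\kappa(x)\,k_x-\sum_{j=1}^N\nu_j(x)\,k_{x_j}.\tag{2}$$
We call $f_x$ the *worst-case function*. The squared noise parameters of [5] are ratios of Lagrange multipliers, which gives
$$\sigma_j^\star(x)^{-2}=|\nu_j(x)|/\Gamma_{w,j}.$$

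Define the *pattern* $s(x)\doteq\operatorname{sign}\nu(x)\in\{-1,0,1\}^N$. Its support $S(x)$ lists the finite noise parameters. For a pattern $s$ with support $S$, let $m_s$ be the minimum-norm interpolant of the values $y_j+s_j\Gamma_{w,j}$, $j\in S$. Wherever $s(x)=s$,
$$f_x=m_s+\beta_s\,u_S(x),\qquad \overline f(x)=m_s(x)+\beta_s\sqrt{k_S(x,x)},\tag{3}$$
with $\beta_s\doteq(\Gamma_f^2-\|m_s\|^2)^{1/2}>0$. Each piece is thus a classical interpolation bound [7].

A *breakpoint* is a point $x\notin\mathbb X$ at which the pattern is not locally constant. Let $B(I)$ count the breakpoints in an interval $I$. On $I$, the bound consists of at most $B(I)+N+1$ pieces of the form (3).

## III. Main results

The first three theorems concern the squared-exponential kernel
$$k(x,x')=\exp\big(-(x-x')^2/(2\ell^2)\big).\tag{4}$$

**Theorem 1.** Let $k$ be given by (4).

i) Under Assumptions 1 and 2, $B(\mathbb R)\le 3^NN^2(N+1)$.

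ii) Let $2\ell^2=1$, $\Gamma_f=1$ and $\Gamma_{w,j}=0.2$. For every $n\ge1$, there are measurements at the $N=2n+1$ inputs $0,2,4,\dots,4n$ that satisfy Assumptions 1 and 2 and give
$$B([-3,-2])\ge 2^n-1.$$
Moreover, $\overline f$ fails to be real-analytic at $2^n-1$ or more points of this interval.

Statement ii) uses the kernel and constants of the illustrative example in [5]. The Gram matrix has condition number below $1.08$, so ill-conditioning is not the cause. The last claim shows that no other choice of analytic formulas shortens the table.

Although the pattern can change this often, the worst-case function moves slowly.

**Theorem 2.** Let Assumptions 1 and 2 hold with $k$ given by (4). On every open interval that contains no training input,
$$\|f_x-f_{x'}\|\le\frac{\Gamma_f}{\ell}\,|x-x'|,\tag{5}$$
and $\overline f$ is differentiable with a $(1+\sqrt3)\Gamma_f/\ell^2$-Lipschitz derivative.

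The constant in (5) is sharp, since $f_x=\Gamma_fk_x$ when no measurement is active. It does not depend on the number or placement of the inputs, whereas the direct estimate $\|\dot u_S(x)\|\le\|\dot k_x\|/\sqrt{k_S(x,x)}$ degenerates for dense data. The proof uses total positivity to show that $\|\dot u_S(x)\|\le 1/\ell$ for every $S$.

A slowly moving function can only cross a random level a few times on average. We use the following notion of randomness, which permits bias and correlation.

**Assumption 3.** The inputs and $f^{\mathrm{tr}}$ are fixed. Given all other noise values, each $w_j$ has a conditional density bounded by $\rho$.

**Theorem 3.** Let Assumptions 1–3 hold with $k$ given by (4).

i) For every bounded interval $I$ of length $|I|$,
$$\mathbb E\,B(I)\le 2N\rho\,\Gamma_f\,|I|/\ell .$$

ii) Let $\mathbb X\subset[-R,R]$ and $\eta\in(0,1)$, and let $r$ be a positive integer with
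$$r\ge 2\log_2\big(30N^2\rho\,\Gamma_f/\eta\big)+1.5\,R^2/\ell^2 .$$
With probability at least $1-\eta$, we have $|S(x)|<2r$ simultaneously for all $x\notin\mathbb X$.

For a fixed domain and fixed constants, the exact bound therefore has a table with $O(N)$ entries in expectation. With high probability, a query costs $O(\log^2N)$ operations: a binary search and one evaluation of (3). Assumption 3 affects only these costs, not the validity of the bound. The user can also enforce it.

**Corollary 1.** Let Assumptions 1 and 2 hold with $k$ given by (4). Add independent uniform variables on $(-\delta,\delta)$ to the measurements, and increase each $\Gamma_{w,j}$ by $\delta$. The new optimal bound satisfies Theorem 3 with $\rho=1/(2\delta)$. It lies between $\overline f$ and the optimal bound for the original data with noise bounds $\Gamma_{w,j}+2\delta$.

*Proof.* The new noise satisfies Assumptions 1 and 3. Each new measurement interval contains the old one and lies within $2\delta$ of it. ∎

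Finally, the exponential worst case is not special to the kernel (4).

**Theorem 4.** Let $k$ be a Matérn kernel of smoothness $\gamma$, and consider data satisfying Assumptions 1 and 2.

i) If $\gamma=1/2$, then $B(\mathbb R)\le2N(N+1)$ for all such data.

ii) If $\gamma>1/2$, then for every $N\ge2$ there are such data, with a uniform noise bound, for which $B(\mathbb R)\ge2^{N-2}$.

### Illustrative example

The data in Theorem 1, ii) are explicit. Index the inputs as $x_j=2j$, $j=0,\dots,2n$, and let $q\doteq e^{-4}$ and $\tau\doteq q^4/3$. For $i=0,\dots,n-1$, set
$$y_0=-0.2,\qquad y_{2i+1}=-0.2-10^{-3}q\,\tau^i,\qquad y_{2i+2}=-0.2-3\cdot10^{-3}q^4\tau^i.\tag{6}$$
As $x$ crosses $[-3,-2]$, the odd-indexed measurements are switched on and off in every possible combination. For $N=101$, this gives at least $2^{50}-1$ breakpoints. With the same inputs and independent uniform noise on $(-0.2,0.2)$, Theorem 3 bounds the expected number by $715$.

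## IV. Discussion

*1) Optimal deterministic bounds.* The works [3]–[5] characterize the optimal bound at a given test input. Our results describe how their solution depends on that input. In [5, Sec. V], more than 95% of the optimal noise parameters are observed to diverge for dense data. Theorem 3, ii) proves a statement of this kind for the kernel (4), uniformly over test inputs.

*2) Exponential solution paths.* The construction (6) realizes a deformed cube in the spirit of Klee and Minty [8]. Such cubes are known to give exponential paths in parametric linear programming [9]. The closest results are the exponential regularization paths for support vector machines [10] and the lasso [11]. Both design their data in a dimension that grows with the problem size. Here the inputs are scalar and equispaced, the kernel is prescribed, and only the labels are designed. The same data show that hard-margin support vector regression can pass through $2^n$ sets of support vectors as one label varies (Appendix B). Theorem 4, i) parallels the quadratic bound for the weighted fused lasso [12].

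*3) Smoothed analysis.* That random perturbations remove exponential paths is the idea of Spielman and Teng [13], applied to the lasso in [14]. Those results perturb the constraint or design matrix and give polynomial bounds. Theorem 3 perturbs only the labels and is linear in $N$ for every Gram matrix of the kernel (4). Fixing all random inputs except one of bounded density is a standard device [15]. The new ingredient is Lemma 2, which we derive from classical total positivity [16].

*4) Limitations.* The lower bounds extend to isotropic kernels in any input dimension by restriction to a line. The upper bounds are proved only for scalar inputs and outputs with point-wise noise bounds. We do not claim that the linear rate in Theorem 3 is sharp, and we do not bound the offline cost of locating the breakpoints.

## V. Conclusions

The optimal kernel regression bound can have exponentially many pieces, even on a one-dimensional grid. For the squared-exponential kernel, such cases need finely tuned measurements, and noise of bounded density yields a small exact table. Whether a comparable average-case bound holds in several input dimensions, or for intersections of general ellipsoids, remains open.

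## Appendix

### A. Auxiliary results

**Lemma 1.** Let Assumptions 1 and 2 hold and $x\notin\mathbb X$. Problem (1) has a unique maximizer. A feasible $f$ is this maximizer if and only if $f=\kappa k_x-\sum_j\nu_jk_{x_j}$ with
$$\kappa\ge0,\qquad\|f\|=\Gamma_f,\qquad \nu_j\ne0\ \Rightarrow\ f(x_j)=y_j+\operatorname{sign}(\nu_j)\Gamma_{w,j}.\tag{7}$$
In that case $\kappa>0$ and (3) holds. Moreover, $f_x$, $\kappa(x)$ and $\nu(x)$ are continuous on $\mathbb R\setminus\mathbb X$.

*Proof.* A maximizer exists by weak compactness. Some function in $\mathcal H_k$ vanishes on $\mathbb X$ and is positive at $x$, so every maximizer has norm $\Gamma_f$. Strict convexity of the ball then gives uniqueness.

Since $f^{\mathrm{tr}}$ is a Slater point, Lagrange multipliers exist. The multiplier of the norm constraint is positive because $k_x\notin\operatorname{span}\{k_{x_j}\}$. This gives (7).

Conversely, if (7) holds, every feasible $g$ satisfies
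$$\kappa\,(g(x)-f(x))=\langle f,g-f\rangle+\sum_j\nu_j\,(g(x_j)-f(x_j))\le0.$$
The inequality is strict for $g=f^{\mathrm{tr}}$. Hence $\kappa>0$ and $f$ is optimal. The orthogonal decomposition $f=m_s+\kappa\Pi_Sk_x$ gives (3).

As $x'\to x$, every weak limit point of $f_{x'}$ maximizes (1) at $x$, and so equals $f_x$. All these functions have the same norm, so the convergence is strong. The coefficients converge because the Gram matrix is invertible. ∎

Continuity of $\nu$ has the following consequence.

**(P)** At every breakpoint $x$, there are an index $j$ with $\nu_j(x)=0$ and a pattern $s$ with $s_j\neq0$ that occurs at points arbitrarily close to $x$.

**Lemma 2.** For the kernel (4), every $S$ and every $x\notin\mathbb X$, it holds that $\|\dot u_S(x)\|\le1/\ell$.

*Proof.* By scaling, let $\ell=1$. Differentiating the unit vector $u_S$ gives
$$\|\dot u_S(x)\|^2=\partial_{\xi}\partial_{\zeta}\log k_S(\xi,\zeta)\big|_{\xi=\zeta=x}.$$
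For tuples $a,b$ of equal length, let $\Delta(a;b)\doteq\det[e^{a_ib_j}]$. Let $z=(z_0,\dots,z_m)$ consist of $z_0=x$ followed by the inputs in $S$, and define
$$H_j\doteq\partial_{a_0}\partial_{b_j}\log\Delta(a;b)\big|_{a=b=z},\qquad j=0,\dots,m.$$
By the Schur complement formula, $k_S(\xi,\zeta)$ is a positive constant times
$$e^{-(\xi^2+\zeta^2)/2}\,\Delta(\xi,z_1,\dots,z_m;\zeta,z_1,\dots,z_m).$$
Hence $\|\dot u_S(x)\|^2=H_0$.

Shifting every $b_j$ by $t$ multiplies $\Delta(a;b)$ by $\exp(t\sum_ia_i)$. Thus $\sum_j\partial_{b_j}\log\Delta=\sum_ia_i$, and differentiating in $a_0$ gives
$$\sum_{j=0}^mH_j=1.$$
It remains to show that every $H_j\ge0$.

Let $V(a)\doteq\prod_{i<j}(a_j-a_i)$. The kernel $e^{\xi\zeta}$ is strictly totally positive [16]. That is,
$$\Lambda(a;b)\doteq\frac{\Delta(a;b)}{V(a)V(b)}>0$$
whenever each tuple has distinct entries. The ratio $\Lambda$ is invariant under permutations of either tuple, and equals $1$ for empty tuples.

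Obtain $\hat a$ from $z$ by deleting $z_0$, and $\hat b$ by deleting $z_j$. Set $\psi(\xi,\zeta)\doteq\Lambda(\hat a,\xi;\hat b,\zeta)$. The Vandermonde factors do not affect mixed derivatives of the logarithm, so $H_j=\partial_\xi\partial_\zeta\log\psi$ at $(z_0,z_j)$. The Desnanot–Jacobi determinant identity, together with
$$V(\hat a)\,V(\hat a,\xi,\xi')=(\xi'-\xi)\,V(\hat a,\xi)\,V(\hat a,\xi'),$$
yields
$$\psi(\xi,\zeta)\psi(\xi',\zeta')-\psi(\xi,\zeta')\psi(\xi',\zeta)=(\xi'-\xi)(\zeta'-\zeta)\,\Lambda(\hat a;\hat b)\,\Lambda(\hat a,\xi,\xi';\hat b,\zeta,\zeta').$$
The right-hand side is positive for $\xi<\xi'$ near $z_0$ and $\zeta<\zeta'$ near $z_j$. Thus the mixed second differences of $\log\psi$ are positive, and $H_j\ge0$. ∎

### B. Proof of Theorem 1

*1) Proof of statement i).* Let $\ell=1$. Take a breakpoint $x$, and $j,s$ as in (P). Write $m_s=\sum_{i\in S}\alpha_ik_{x_i}$. Wherever the pattern is $s$, (3) gives
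$$\nu_j(x')=-\alpha_j+\beta_sL_{S,j}(x')/\sqrt{k_S(x',x')}.\tag{8}$$
By continuity, $x$ solves $\alpha_j^2k_S(x,x)=\beta_s^2L_{S,j}(x)^2$. This equation is not an identity, since it fails at $x_j$. After multiplication by $e^{x^2}$, it reads
$$\alpha_j^2e^{x^2}-E(x)=0,$$
where $E$ is a combination of $M\le N(N+1)/2$ real exponentials $e^{\lambda x}$.

If $\alpha_j=0$, there are fewer than $M$ solutions. Otherwise, apply the $M$ operators $\frac{d}{dx}-\lambda$. By Rolle's theorem, each lowers the number of real zeros by at most one. The result is $e^{x^2}$ times a polynomial of degree $M$, so there are at most $2M$ solutions. Summing over the at most $3^NN$ pairs $(s,j)$ proves the claim. ∎

*2) Proof of statement ii).* We use the data (6). The Gram matrix has entries $q^{(m-j)^2}$. Define column and row scales by
$$\omega_{2i}=\tau^i,\qquad\omega_{2i+1}=q^3\tau^i,\qquad d_{2i+1}=q\,\tau^i,\qquad d_{2i+2}=q^4\tau^i.$$
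The upper measurement constraints then read
$$f(x_0)\le0,\qquad -10^3f(x_{2i+1})/d_{2i+1}\ge1,\qquad-10^3f(x_{2i+2})/d_{2i+2}\ge3.\tag{9}$$
The lower constraints hold strictly whenever $f(x_j)>-0.4$.

The function $f^{\mathrm{tr}}\doteq-4\cdot10^{-3}\sum_j\omega_jk_{x_j}$ is negative and has norm below $0.005$. It satisfies $-10^3f^{\mathrm{tr}}(x_m)\ge4d_m$ for $m\ge1$. Hence Assumptions 1 and 2 hold.

*Step 1: rescaling.* For $x\in[-3,-2]$ and $v=(v_0,\dots,v_{2n})$, let
$$f=10^{-3}\Big(\hat\kappa\,k_x-\sum_j\omega_jv_jk_{x_j}\Big),\qquad\hat\kappa\doteq e^{x^2}\sum_jq^{j^2}\omega_jv_j.\tag{10}$$
Then $f(x_0)=0$. For $m\ge1$, we have $-10^3f(x_m)/d_m=(Gv)_m$, where
$$G_{mj}\doteq\big(q^{(m-j)^2}-\theta^mq^{m^2+j^2}\big)\,\omega_j/d_m,\qquad\theta\doteq e^{4x}\le q^2.$$
For integer $p$, the terms $q^{(m-j)^2}\omega_j/d_m$ are as follows.

| | $j=2(i+p)$ | $j=2(i+p)+1$ |
|---|---|---|
| $m=2i+1$ | $3^{-p}q^{4p^2}$ | $3^{-p}q^{4p^2+4p+2}$ |
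| $m=2i+2$ | $3^{-p}q^{4p^2-4p}$ | $3^{-p}q^{4p^2}$ |

In each row, the terms with a positive power of $q$ sum to at most $5q^2$. Each term containing $\theta$ is at most $q^2$ times the corresponding table entry, so these sum to at most $3q^2$. Since $8q^2<0.003$,
$$(Gv)_{2i+1}=v_{2i}+\varepsilon_{2i+1},\qquad(Gv)_{2i+2}=v_{2i}+v_{2i+1}+\tfrac13v_{2i+2}+\varepsilon_{2i+2},$$
where $\varepsilon$ is linear in $v$, continuous in $x$, and satisfies $\|\varepsilon\|_\infty\le0.003\|v\|_\infty$.

*Step 2: prescribing the support.* Fix $J\subseteq\{0,\dots,n-1\}$. Consider the equations $v_{2n}=1$ and
$$\begin{aligned}
i\in J:&\quad v_{2i}=1-\varepsilon_{2i+1},&&v_{2i+1}=2-\tfrac13v_{2i+2}+\varepsilon_{2i+1}-\varepsilon_{2i+2},\\
i\notin J:&\quad v_{2i}=3-\tfrac13v_{2i+2}-\varepsilon_{2i+2},&&v_{2i+1}=0.
\end{aligned}$$
The right-hand sides map $[0,4]^{2n+1}$ into itself and contract the maximum norm by a factor of at most $0.34$. Hence there is a solution $v$, continuous in $x$. Since $\|\varepsilon\|_\infty\le0.012$, it has the following properties:

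- All even-indexed entries lie in $[0.98,3.02]$, and $(Gv)_{2i+2}=3$ for every $i$.
- If $i\in J$, then $v_{2i+1}\ge0.6$ and $(Gv)_{2i+1}=1$.
- If $i\notin J$, then $v_{2i+1}=0$ and $1.5\le(Gv)_{2i+1}\le3.1$.

By (9), the function (10) satisfies all measurement constraints. It also satisfies (7), except possibly for the norm condition.

*Step 3: choosing the test input.* Both $\sum_j\omega_jv_j$ and $\sum_jq^{j^2}\omega_jv_j$ lie in $[0.98,3.1]$. Therefore
$$10^3\|f\|\le3.1(e^4+1)<10^3\ \text{ at }x=-2,\qquad10^3\|f\|\ge0.98e^9-3.1>10^3\ \text{ at }x=-3.$$
So $\|f\|=1$ at some $\xi_J\in(-3,-2)$. By Lemma 1, $f$ is the worst-case function there, and $S(\xi_J)$ consists of the even indices and the indices $2i+1$, $i\in J$. These $2^n$ supports are distinct, which forces at least $2^n-1$ breakpoints.

*Step 4: non-analyticity.* All constraints outside $S(\xi_J)$ are strict at $\xi_J$, so the pattern is constant nearby. The corresponding formula (3) is analytic on $(-\infty,0)$. It equals $\beta_s+m_s(x)+O(e^{-2x^2})$ as $x\to-\infty$.

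Suppose the formulas for two patterns $s,s'$ coincide. Then $\beta_s=\beta_{s'}$. Also $m_s=m_{s'}$, because a nonzero combination of the $k_{x_j}$ decays only like $e^{-x^2+O(|x|)}$. Thus the analytic functions $k_S(x,x)$ and $k_{S'}(x,x)$ agree on $\mathbb R$, and comparing their zeros gives $S=S'$. The $2^n$ formulas are therefore distinct, and $\overline f$ has a non-analytic point between any two consecutive $\xi_J$. ∎

Steps 1 and 2 also apply with $\hat\kappa=\theta=0$. If $y_0$ is then set to $f(x_0)-0.2$, the function $f$ satisfies the optimality conditions for minimizing $\|f\|$ subject to the measurement constraints. This proves the claim on support vector regression in Section IV.

### C. Proof of Theorem 2

On the interval, $f_x$ is continuous and has finitely many breakpoints by Theorem 1, i). Between them, (3) and Lemma 2 give $\|\dot f_x\|=\beta_s\|\dot u_S(x)\|\le\Gamma_f/\ell$. This proves (5).

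By optimality,
$$\langle f_x,k_{x'}-k_x\rangle\le\overline f(x')-\overline f(x)\le\langle f_{x'},k_{x'}-k_x\rangle.$$
Hence the derivative of $\overline f$ is $\langle f_x,\dot k_x\rangle$. Its Lipschitz constant follows from (5), $\|\dot k_x\|=1/\ell$ and $\|\ddot k_x\|=\sqrt3/\ell^2$. ∎

### D. Proof of Theorem 3

*1) Proof of statement i).* Let $f_x^{(j)}$ be the worst-case function with measurement $j$ removed, and let $g_j(x)\doteq f^{(j)}_x(x_j)$. This function does not depend on $w_j$. By Theorem 2 and $\|k_{x_j}\|=1$, it is $\Gamma_f/\ell$-Lipschitz on each component of $I\setminus\mathbb X$.

Let $n_j(t)$ count the solutions of $g_j(x)=t$ in $I\setminus\mathbb X$. For a continuous function on an interval, the integral of this count equals the total variation [17]. Summing over the components gives
$$\int_{\mathbb R}n_j(t)\,dt\le\Gamma_f|I|/\ell.$$

Now take a breakpoint $x\in I$, and $j$ as in (P). Since $\nu_j(x)=0$, Lemma 1 gives $f_x=f_x^{(j)}$. Constraint $j$ is active arbitrarily close to $x$, so continuity gives $g_j(x)=y_j\pm\Gamma_{w,j}$. Thus
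$$B(I)\le\sum_{j=1}^N\big(n_j(y_j+\Gamma_{w,j})+n_j(y_j-\Gamma_{w,j})\big).$$
Given the other noise values, $n_j$ is fixed and $y_j$ has density at most $\rho$. Each of the $2N$ terms therefore has expectation at most $\rho\,\Gamma_f|I|/\ell$. ∎

*2) Proof of statement ii).* Let $\ell=1$ and $\phi_p(x)\doteq e^{-x^2/2}x^p/\sqrt{p!}$. Then
$$k(x,x')=\sum_{p\ge0}\phi_p(x)\phi_p(x'),\qquad\sum_{p\ge r}\phi_p(x)^2\le2^{-r}\sum_{p\ge0}2^p\phi_p(x)^2=2^{-r}e^{x^2}.$$
On $[-R,R]$, every $f_x$ is therefore uniformly within $\delta\doteq\Gamma_fe^{R^2/2}2^{-r/2}$ of an element of $U\doteq\operatorname{span}\{\phi_0,\dots,\phi_{r-1}\}$.

Fix a set $T$ of $2r$ indices and signs $s_j$, and let $t_j\doteq y_j+s_j\Gamma_{w,j}$ for $j\in T$. Choose $T_0\subset T$ of size $r$ that maximizes $|\det[\phi_p(x_i)]_{i\in T_0,\,p<r}|$. This determinant is nonzero, since it is of Vandermonde type. By Cramer's rule, there are coefficients $|c_{ji}|\le1$ with $g(x_j)=\sum_{i\in T_0}c_{ji}g(x_i)$ for all $g\in U$ and $j\in T$.

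If some $f_x$ takes the values $t_j$ on $T$, then
$$\Big|t_j-\sum_{i\in T_0}c_{ji}t_i\Big|\le(r+1)\delta\le2r\delta\qquad\forall j\in T\setminus T_0.$$
Applying Assumption 3 to these $r$ indices in turn, this event has probability at most $(4r\delta\rho)^r$. A union bound over $T$ and the signs gives
$$\Pr\big[\exists x:|S(x)|\ge2r\big]\le\binom N{2r}4^r(4r\delta\rho)^r\le(30N^2\delta\rho)^r\le\eta,$$
where the last step uses the choice of $r$. ∎

### E. Proof of Theorem 4

After scaling, $k(x,x')=\varphi(|x-x'|)$ with $\varphi>0$, $\varphi(0)=1$ and $\varphi(t)\sim Ct^{\gamma-1/2}e^{-t}$ as $t\to\infty$.

*1) Proof of statement i).* Here $\varphi(t)=e^{-t}$. Fix a component of $\mathbb R\setminus\mathbb X$, and let $h_j(x)\doteq f_x(x_j)+\nu_j(x)$. By (7), $s_j(x)$ equals $1$, $0$ or $-1$ according to whether $h_j(x)$ lies above, in or below the $j$-th measurement interval.

For a pattern $s$, let $x_-$ and $x_+$ be the nearest inputs of its support to the left and right of the component, possibly infinite. Set
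$$a(z)\doteq e^z-e^{2x_--z},\qquad b(z)\doteq e^{-z}-e^{z-2x_+}.$$
On $(x_-,x_+)$, both functions are positive, $a$ increases and $b$ decreases. By the Markov property, $k_S(z,x)$ is a positive multiple of $a(\min\{z,x\})\,b(\max\{z,x\})$ for $z\in(x_-,x_+)$, and is zero otherwise.

If $x_j$ lies left of the component, then $k_S(x_j,x)$ is thus a nonnegative multiple of $b(x)$. For $j\in S$, so is the cardinal function $L_{S,j}(x)$. By (3) and (8), the formula for $h_j$ under $s$ is a constant plus a nonnegative multiple of $\sqrt{b(x)/a(x)}$, which is nonincreasing.

A continuous selection from finitely many continuous nonincreasing functions is nonincreasing, so $h_j$ is nonincreasing on the component. Inputs on the right are symmetric. Each $s_j$ therefore changes at most twice on each of the $N+1$ components. ∎

*2) Proof of statement ii).* Take $\Gamma_f=1$, $\Gamma_{w,j}=2$ and $y_j=t_j-2$ with $|t_j|\le1$. Only the constraints $f(x_j)\le t_j$ can then be active. We keep $f^{\mathrm{tr}}$ a finite combination of kernel functions. Define
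$$A(x)\doteq\kappa(x)e^x-\sum_j\nu_j(x)e^{x_j}.$$
We show by induction that, with $N$ measurements, $A-c$ strictly alternates in sign at $M+1$ points, where $M=2^{N-1}$ and $c$ is some level. These points lie in a fixed compact interval $I\subset(-\infty,0)$.

For $N=1$, take $x_1=t_1=0$ and $f^{\mathrm{tr}}=-k_0/2$. Then
$$A(x)=\frac{e^x-\varphi(|x|)}{\sqrt{1-\varphi(|x|)^2}}.$$
As $x\to-\infty$, this tends to zero, and it is eventually nonzero because $\gamma>1/2$. So $A$ is nonconstant on some $I$, which proves the base case.

For the induction step, let $|A-c|\ge\delta>0$ at the alternation points. Add the input $x_{N+1}=D$ with $t_{N+1}=c\,\varphi(D)$, and let $D\to\infty$. For large $D$, subtracting a small fixed multiple of $k_D$ from $f^{\mathrm{tr}}$ preserves Assumptions 1 and 2. By (7) and feasibility, the new coefficients satisfy $\tilde\nu_{N+1}=\max\{g,0\}$, where
$$g(x)\doteq\tilde\kappa(x)\varphi(D-x)-\sum_{j\le N}\tilde\nu_j(x)\varphi(D-x_j)-c\,\varphi(D).$$

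The Gram matrices are uniformly positive definite for $x\in I$ and large $D$, so the coefficients are bounded. Hence $\tilde\nu_{N+1}\to0$, and every limit point of the other coefficients gives a feasible function satisfying (7) for the old data. By Lemma 1, these coefficients converge to $(\kappa,\nu)$ uniformly on $I$. Since $\varphi(D-z)/\varphi(D)\to e^z$ locally uniformly, we obtain, uniformly on $I$,
$$g=\varphi(D)\,\big(A-c+o(1)\big),\qquad\tilde A=A+o(1)-e^D\max\{g,0\}.$$

Because $e^D\varphi(D)\to\infty$, the following hold for large $D$:

- At every old alternation point, $\tilde A<c-\delta/2$.
- Between consecutive alternation points, $g$ has a zero. There, $\tilde A=c+o(1)>c-\delta/2$.

So $\tilde A-(c-\delta/2)$ alternates at $2M+1$ points, which completes the induction. Moreover, $\tilde\nu_{N+1}$ is alternately zero and positive at the $M+1$ old points. The data set with $N+1$ measurements therefore has at least $2^{N-1}$ breakpoints. ∎
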